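# Optimal Deep ReLU Networks Beyond Whitened Data: Exact Cost and Layer Alignment at Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study standard fully connected ReLU networks with weight decay and unrestricted widths, trained on $n$ Gaussian inputs in dimension $d$ with noisy labels. For every fixed depth and every scaling $n=d^{\alpha+o(1)}$ with non-integer $\alpha>1$, we determine the globally optimal value up to a factor $1+o(1)$. It is governed by one constant, the ground state energy of a spherical spin glass, which depends on $\lfloor\alpha\rfloor$ and not on the depth. We prove that in every near-optimal interpolating network, all layers after the first are asymptotically rank-one and aligned. The same holds for the regularized problem below an explicit threshold. For depth $L\ge3$ the transition at this threshold is discontinuous: optimal networks fit either none of the noise or more than a fraction $(L-2)/(L-1)$ of it. The proofs combine a dual certificate for the standard architecture with a sharp disorder chaos estimate.

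## 1 Introduction

A basic question about deep networks is what the global minimizers of the regularized training problem look like. For two layers, convex duality gives an exact reformulation (Pilanci & Ergen, 2020). Ergen & Pilanci (2021) extended duality to deep networks and found optimal weights that are rank-one and aligned. Their ReLU results require rank-one data, whitened data (which forces $n\le d$), or batch normalization with features spanning $\mathbb R^n$. They also use a parallel architecture and leave the standard one open. Wang et al. (2023) showed that standard deep linear networks can have a duality gap, and treated standard three-layer ReLU networks on rank-one data. Other structural results concern large depth (Timor et al., 2023; Jacot, 2023; Ongie & Parhi, 2026) or unconstrained features (Súkeník et al., 2024).

For generic data with $n>d$, even the two-layer problem is difficult. Bubeck et al. (2020) determined the norm needed for approximate memorization up to logarithmic factors. Kim & Pilanci (2024) approximated the regularized optimum within $O(\sqrt{\log n})$ when $n\asymp d$. Sharp asymptotics are available for kernel methods (Ghorbani et al., 2021) and quadratic activations (Erba et al., 2025). Spin glass descriptions of networks have relied on independence assumptions (Choromanska et al., 2015) or on methods from physics (Montanari & Urbani, 2025). Here we analyze the ReLU training problem itself, at every depth.

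### 1.1 Our contributions

- We compute the optimal value of minimum norm and regularized training, including the leading constant, at every non-integer polynomial scaling (Theorems 3.1 and 3.2).
- We prove layer alignment for **all** near-optimal networks that fit a positive fraction of the noise. The tool is a dual certificate that holds for the standard architecture (Proposition 3.1).
- We construct matching networks by averaging near-maximizers of the dual constraint. The main step shows that their distribution has almost the same moments as the uniform measure on the sphere (Proposition 2.1).

| | Architecture | Data | Conclusion |
|---|---|---|---|
| Ergen & Pilanci (2021) | parallel, $L\ge2$ | rank-one or whitened | a set of optima |
| Wang et al. (2023) | standard, $L=3$ | rank-one | a set of optima |
| Bubeck et al. (2020) | $L=2$ | well dispersed | norm up to logarithms |
| **This work** | standard, $L\ge2$ | Gaussian, $n=d^{\alpha+o(1)}$ | leading constant, all near-optima |

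### 1.2 Overview of our results

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\|\cdot\|_{\mathrm G}$ for the $L^2$ norm under the standard Gaussian measure. The orthonormal Hermite polynomials are $h_p$. Constants $c,C>0$ do not depend on $d$ and may change between lines. Random $o(\cdot)$ and $O(\cdot)$ terms are understood in probability, and w.h.p. means with probability tending to one.

For $X\in\mathbb R^{n\times d}$ with rows $x_i$, an $L$-layer network computes
$$A_0=X,\qquad A_l=(A_{l-1}W_l+\mathbf 1b_l^T)_+,\qquad f_\theta(X)=A_{L-1}W_L+b_L\mathbf 1,$$
where $W_L$ is a vector. Widths are arbitrary and biases are not penalized. The training problem is
$$P^*=\inf_\theta\ \frac12\|f_\theta(X)-y\|^2+\frac\beta2\sum_{l=1}^L\|W_l\|_F^2.\tag{1}$$

**Assumption 1.** The integers $L\ge2$, $k\ge1$ and the number $\nu>0$ are fixed. We let $d\to\infty$ with $\log n/\log d\to\alpha\in(k,k+1)$. The entries of $X$ are i.i.d. standard Gaussian, and
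$$y=f_{\theta^\circ}(X)+\nu\xi .$$
The noise $\xi$ is independent of $X$ and has i.i.d. standard Gaussian or Rademacher entries. The planted $L$-layer network is deterministic, with $\mathbb Ef_{\theta^\circ}(x_1)^2=O(1)$ and $\prod_l\|W^\circ_l\|_F=o(\sqrt{n/d})$.

This assumption holds throughout. Random labels are the case $\theta^\circ=0$. Define
$$\Pi(\theta)=\prod_{l=1}^L\|W_l\|_F,\qquad \Lambda(\theta)=\|W_1\|_F\,\|W_2\cdots W_L\|\le\Pi(\theta),$$
and the two-layer interpolation seminorm
$$\|r\|_X=\inf\Big\{\sum_j|a_j|\,\|w_j\|:\ r=a_0\mathbf 1+\sum_ja_j(Xw_j+b_j\mathbf 1)_+\Big\}.$$

**Lemma 1.1.** *Every network satisfies $\sum_l\|W_l\|_F^2\ge L\Pi^{2/L}$, and some network with the same output and the same $\Pi$ attains equality. Every $r\in\mathbb R^n$ is the output of $L$-layer networks with $\Pi$ arbitrarily close to $\|r\|_X$.*

**Definition 1.** For $\varphi=\sum_{p\ge2}c_ph_p$ with $\|\varphi'\|_{\mathrm G}<\infty$, put $\zeta(q)=\sum_pc_p^2q^p$ and
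$$\mathcal E(\varphi)=\inf_\chi\ \frac12\int_0^1\Big(\zeta''(q)\chi(q)+\frac1{\chi(q)}\Big)dq,$$
where $\chi$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$. Let $\varphi_b$ be $t\mapsto(t+b)_+$ with its Hermite components of degree at most $k$ removed. Set
$$\kappa_k=\sup_{b\in\mathbb R}\mathcal E(\varphi_b),\qquad B=\frac{\nu}{\kappa_k}\sqrt{\frac nd}.$$

Our main result is that the least value of $\Pi$ that fits $y$ is $(1+o(1))B$ at every depth, and that approaching it forces $\Lambda/\Pi\to1$.

The constants are explicit. For $\varphi_b$,
$$\zeta''(q)=\frac{e^{-b^2}}{2\pi}\sum_{j\ge k-1}h_j(b)^2q^j .$$
The AM-GM inequality gives $\mathcal E\ge\int_0^1\sqrt{\zeta''}$, so $\kappa_k>0$. When $k=1$, Mehler's formula gives $\zeta''(q)=e^{-b^2/(1+q)}/(2\pi\sqrt{1-q^2})$, which is largest at $b=0$. There $(\zeta'')^{-1/2}$ is concave and decreasing, so the AM-GM bound is tight:
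$$\kappa_1=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}dq=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478.\tag{2}$$

## 2 Two-layer ReLU networks

The dual constraint associated with $\|\cdot\|_X$ bounds $|\lambda^T(Xw+b\mathbf 1)_+|$ over unit vectors $w$ and biases $b$. The natural dual variable is the noise. Polynomials of degree at most $k$ have only $O(d^k)=o(n)$ degrees of freedom, which suggests discarding that part of each neuron. For unit $w$, write
$$H_\varphi(w)=\sum_i\xi_i\varphi(w^Tx_i).$$

**Lemma 2.1.** *The functional $\mathcal E$ is a seminorm with $\mathcal E(\varphi)\le\|\varphi'\|_{\mathrm G}$. Moreover:*

*(i) Let $\varphi$ be a fixed sum of a Lipschitz function and a polynomial of degree at most $k$, orthogonal to $h_0,\dots,h_k$. Then $\max_wH_\varphi(w)=(\mathcal E(\varphi)+o(1))\sqrt{nd}$.*

*(ii) $\max_{|b|\le n}\max_w|H_{\varphi_b}(w)|\le(\kappa_k+o(1))\sqrt{nd}$.*

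A neuron that maximizes this correlation is still nearly orthogonal to $\xi$. The next theorem shows that such neurons can be combined so that everything except $\xi$ cancels, with no loss in the constant.

**Theorem 2.1.** $\|\xi\|_X\le(1+o(1))\,\kappa_k^{-1}\sqrt{n/d}$.

We describe the construction for $k\ge2$. Let $\varepsilon=\sqrt{d/n}$ and $\bar\varepsilon=\varepsilon\log n$. Fix $\tau>0$, $s\in(0,1)$, and $\psi\in C_c^\infty(\mathbb R)$ orthogonal to $h_0,\dots,h_k$. Let $\mu_0$ be the uniform measure on the unit sphere. For a matrix $Z$ with rows $z_i$, define the Gibbs measure
$$\mu_Z(dw)\propto\exp\Big(\tau\varepsilon\sum_i\xi_i\psi(w^Tz_i)\Big)\mu_0(dw).$$
Let $X'$ be an independent copy of $X$, let $\mathbb E'$ integrate over $X'$, and put
$$\bar\mu=\mathbb E'\mu_{\sqrt sX+\sqrt{1-s}X'},\qquad T_p=\int w^{\otimes p}\,d(\bar\mu-\mu_0).$$

**Proposition 2.1.** *Let $k\ge2$. Draw $w,\tilde w$ independently from $\bar\mu$ and put $q=w^T\tilde w$. For all fixed integers $r,p\ge1$,*
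$$\|q\|_r\le C_r\,d^{-1/2},\qquad \mathbb E\|T_p\|_F^2\le C_p\,\bar\varepsilon\,d^{-(p-1)/2}.$$
*The same bounds hold if one sample is omitted from the Gibbs measure.*

We draw the neurons from $\bar\mu$. Since $n\ll d^{k+1}$, the moments with $p>k$ cause a negligible fitting error. Since $n\gg d^k$, those with $p\le k$ can be cancelled at negligible cost. Both corrections use the following estimates.

**Lemma 2.2.** *W.h.p., simultaneously for all $r\in\mathbb R^n$ and all tensors $T$ of order $1\le p\le k$,*
$$\|r\|_X\le d^{-1/2+o(1)}\|r\|,\qquad \big\|(\langle T,x_i^{\otimes p}\rangle)_{i\le n}\big\|_X\le d^{(p-1)/2+o(1)}\|T\|_F.$$

## 3 Deep ReLU networks

For $L\ge3$, we bound the correlation with the noise directly over standard networks. The bound depends on the size of the output and contains a penalty for misalignment.

**Proposition 3.1.** *W.h.p., uniformly over all $L$-layer networks of all widths,*
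$$\xi^Tf_\theta(X)\le\kappa_k\sqrt{nd}\,\Big[(1+o(1))\Pi-2^{2-L}(\Pi-\Lambda)\Big]+o(\sqrt n)\,\|f_\theta(X)\|.$$

Call a data-dependent sequence of feasible networks *near-optimal* if its objective is at most $1+o(1)$ times the infimum. Call it *aligned* if there are unit vectors $\rho_1,\dots,\rho_{L-1}$, with $\rho_L=1$, such that
$$\Big\|\frac{W_l}{\|W_l\|_F}-\rho_{l-1}\rho_l^T\Big\|_F=o(1),\qquad 2\le l\le L.$$

**Theorem 3.1.** *The minimum norm problem satisfies*
$$\inf\Big\{\sum_{l=1}^L\|W_l\|_F^2:\ f_\theta(X)=y\Big\}=(1+o(1))\,LB^{2/L}.$$
*Every near-optimal sequence is aligned and has $\|W_l\|_F=(1+o(1))B^{1/L}$ for all $l$.*

In particular, a two-layer network followed by a rank-one chain is asymptotically optimal among all standard deep networks.

### 3.1 Regularized training problem

Fix $\gamma>0$ and take $\beta=\gamma n\nu^2/(LB^{2/L})$. Define
$$g(t)=(1-t)^2+\gamma t^{2/L},\qquad \gamma_L=\frac L{L-1}\Big(\frac{L-2}{L-1}\Big)^{1-2/L},$$
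with the convention $\gamma_2=2$.

**Theorem 3.2.** *Problem (1) has value*
$$P^*=\frac{n\nu^2}2\Big(\min_{0\le t\le1}g(t)+o(1)\Big).$$
*If $\gamma\ne\gamma_L$, then $g$ has a unique minimizer $t_*$, and every near-optimal sequence satisfies*
$$\Pi=(t_*+o(1))B,\qquad \|f_\theta(X)-f_{\theta^\circ}(X)-t_*\nu\xi\|=o(\sqrt n).$$
*If $\gamma>\gamma_L$, then $t_*=0$. If $\gamma<\gamma_L$, then $t_*>(L-2)/(L-1)$ and every near-optimal sequence is aligned.*

**Remark 3.1.** For $L=2$, $t_*=(1-\gamma/2)_+$. This is soft thresholding, as in the closed forms for whitened data. For $L\ge3$, the fitted fraction of the noise jumps at $\gamma_L$.

## 4 Concluding remarks

We determined the optimal cost of standard deep ReLU networks on noisy Gaussian data and showed that layer alignment is necessary for near-optimal fitting of the noise. The certificate depends on the size of the output, so it does not assert that the Lagrangian duality gap vanishes.

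Our analysis is limited to scalar outputs, isotropic Gaussian inputs, and labels whose fitting cost is dominated by noise. Integer values of $\alpha$ remain open. For $k\ge2$ the construction uses a low-temperature Gibbs measure, and we do not know whether $\kappa_k$ can be attained in polynomial time.

## A Appendix

### A.1 Preliminaries and the rescaling lemma

Besides textbook Gaussian inequalities, we use the following facts.

- **Convex concentration.** A convex $K$-Lipschitz function of $\xi$ is $CK$-sub-Gaussian about its mean.
- **Contraction.** For bounded $V\subset\mathbb R^n$ and 1-Lipschitz $\phi$, we have $\mathbb E\sup_{v\in V}\sum_i\xi_i\phi(v_i)\le\mathbb E\sup_{v\in V}\xi^Tv$.
- **Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $N\times N$ matrices have norms at most $K$ and means summing to $I$. Then their sum is $\succeq I/2$ with probability at least $1-Ne^{-1/(8K)}$.
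- **Ground state formula** (Chen & Sen, 2017, Theorem 1). Let $\varphi=\sum_{p\ge2}c_ph_p$ be a polynomial, and let $G$ be the centered Gaussian process on the unit sphere with covariance $\zeta(w^Tw')$. Then $d^{-1/2}\mathbb E\max G\to\mathcal E(\varphi)$. In their notation, $\chi(q)=L-\int_0^q\alpha$.

Put $R=\log^2n$. W.h.p., uniformly in $i\ne j$ and $a$,
$$\|X\|\le2\sqrt n,\quad \|x_i\|^2=(1+o(1))d,\quad |x_i^Tx_j|\le C\sqrt{d\log n},\quad |X_{ia}|\le R.$$
A union bound also gives $\|X_S\|\le\sqrt d+C\sqrt{|S|\log n}$ for every set $S$ of rows. For a unit vector $w$, take $S=\{i:|w^Tx_i|>R\}$. Since $R\sqrt{|S|}\le\|X_Sw\|$, we obtain
$$\sum_{i:\,|w^Tx_i|>R}(w^Tx_i)^2\le4d,\qquad\text{and hence}\qquad \sum_i(1+|w^Tx_i|)^{2k}\le nd^{o(1)}.\tag{3}$$

**Proof of Lemma 1.1.** The inequality is AM-GM. If $\Pi>0$, positive homogeneity lets us equalize the layer norms while rescaling the biases. If $\Pi=0$, the output is constant and zero weights suffice.

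Balancing each neuron of a two-layer network gives $\Pi=\sum_j|a_j|\|w_j\|$. For $L>2$, add a constant that makes its output positive on the data, pass it through single neurons of weight one, and subtract the constant at the end. ∎

### A.2 Proof of Lemma 2.1

*Gaussian model.* Let $G_p$ be independent centered Gaussian processes with covariances $(w^Tw')^p$, and put $G_\varphi=\sum_pc_pG_p$. The functional $e_d(\varphi)=d^{-1/2}\mathbb E\max G_\varphi$ is a seminorm. Since
$$\|G_\varphi(w)-G_\varphi(w')\|_2\le\|\varphi'\|_{\mathrm G}\|w-w'\|,$$
the Sudakov–Fernique inequality gives $e_d(\varphi)\le\|\varphi'\|_{\mathrm G}$.

Let $\hat\varphi$ be a Hermite truncation of $\varphi$ and put $\delta=\|\varphi'-\hat\varphi'\|_{\mathrm G}$. Replacing $\chi$ by $\min(\chi,1/\delta)$ in Definition 1 shows that $\mathcal E(\hat\varphi)\le\mathcal E(\varphi)\le\mathcal E(\hat\varphi)+\delta$. The ground state formula therefore gives $e_d(\varphi)\to\mathcal E(\varphi)$, which proves the first claim.

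The convergence is uniform over $\{\varphi_b\}$. Indeed, this family is totally bounded, because $\|\varphi_b'-\varphi_{b'}'\|_{\mathrm G}^2\le|\Phi(b)-\Phi(b')|$ for the normal distribution function $\Phi$.

*Comparison.* We use the interpolation method of Carmona & Hu (2006). Clip $\xi_i$ and $w^Tx_i$ to $[-R,R]$. By (3), w.h.p. this changes the processes by at most $d^{\max(k,2)/2+o(1)}=o(\sqrt{nd})$. The summands are now centered and bounded by $d^{o(1)}$. Their covariances differ from those of $G_\varphi$ by $O(n^{-2})$.

Restrict $w$ to an $n^{-2}$-net. For (ii), also include a sign and an $n^{-2}$-grid of biases in the index. The discretization error is negligible, by the Lipschitz bound for the clipped process and by Dudley's inequality for the Gaussian one. The index set has log-cardinality $O(d\log n)$.

Put $t=\varepsilon\log^2n$ and $F(v)=t^{-1}\log\sum_ae^{tv_a}$. Then $F$ differs from the maximum by $o(\sqrt{nd})$. The absolute values of its second and third partial derivatives sum to at most $2t$ and $6t^2$, respectively.

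Let $H$ be the clipped process. Differentiate $\mathbb EF(\sqrt uH+\sqrt{(1-u)n}\,G)$ in $u$, integrate by parts in $G$, and Taylor expand in each summand of $H$. The second-order terms cancel up to the covariance error. The derivative is therefore at most
$$Ct/n+nt^2d^{o(1)}=o(\sqrt{nd})$$
in absolute value, so the expected maxima agree to this accuracy.

By bounded differences, the clipped maximum fluctuates by at most $\sqrt n\,d^{o(1)}$. This proves (i). By Gaussian concentration, maximizing over the signs and the grid of biases adds $O(\sqrt{n\log n})$, which proves (ii). ∎

### A.3 Proof of Lemma 2.2

*Products.* Let $K\ge1$ and $\|v_1\|,\dots,\|v_p\|\le K$. Polarization writes $\prod_jv_j^Tx$ as a combination of the powers $(\sum_j\pm v_j^Tx)^p$. Clip the argument of each power to $[-pK,pK]$. The clipped power is an integral of ReLUs with total weight $O(K^{p-1})$. We obtain a vector $z$ such that
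$$\|z\|_X+\|z\|_\infty\le C_pK^p,\qquad z_i=\prod_jv_j^Tx_i\ \text{ whenever }\max_j|v_j^Tx_i|\le K.\tag{4}$$

*First bound.* The quantity $M=\sup_{\|r\|\le\sqrt d}\|r\|_X$ is finite, since the inputs are distinct. It suffices to approximate each such $r$ within $\sqrt d/2$ by a vector of seminorm $d^{o(1)}$, because then $M\le d^{o(1)}+M/2$. We treat small and large entries separately.

Suppose first that $\|r\|_\infty\le R$. We use a Hermite construction related to that of Bubeck et al. (2020). Let $u_i=x_i/\|x_i\|$, $p=2k+2$, $g\sim N(0,I_d)$, and
$$v=d^{-1/2}\sum_ir_ih_p(g^Tu_i)u_i.$$
The entrywise $p$-th and $(p+1)$-th powers of the matrices $(u_i^Tu_j)$ and $(u_i^Tx_j/\sqrt d)$ are $I+o(1)$ in operator norm, by summing their off-diagonal entries. Hence the vector with entries
$$\frac1{\sqrt{p!}}\,\mathbb E_g\Big[\Big(\frac{g^Tx_j}{\sqrt d}\Big)^pv^Tx_j\Big]=\sum_ir_i\Big(\frac{u_i^Tx_j}{\sqrt d}\Big)^{p+1}$$
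is within $o(\sqrt d)$ of $r$. Also $\mathbb E\|v\|^2\le2$ and $\mathbb E(v^Tx_j)^2\le CR^2$.

Let $K$ be the maximum of $1$, $\|v\|$, $\|g\|/\sqrt d$, and all $|v^Tx_j|$ and $|g^Tx_j|/\sqrt d$. Hypercontractivity gives $\mathbb EK^{p+1}\le d^{o(1)}$. By (4) and convexity, the displayed vector has seminorm at most $d^{o(1)}$.

Suppose next that $r_i>R$ on the support $S$ of $r$. Negative entries are handled in the same way. With random signs $\sigma_i$, put
$$w=\sum_{i\in S}\sigma_i(r_i+R)x_i/\|x_i\|^2.$$
Then $\mathbb E\|w\|^2\le5$, and the terms with $i\ne j$ in $w^Tx_j$ have total variance $O(\log n)$. By Hoeffding's inequality, some choice of signs gives $\|w\|\le C$ and makes all these cross sums $O(\log n)=o(R)$. Thus $(|w^Tx_j|-R)_+$ vanishes off $S$ and equals $(1+o(1))r_j$ on $S$. This vector has seminorm at most $2C$.

*Second bound.* Write
$$\langle T,x^{\otimes p}\rangle=\sum_{a\in[d]^{p-1}}x_{a_1}\cdots x_{a_{p-1}}\,T_a^Tx.$$
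Apply (4) with $K=R$ to each nonzero term divided by $\|T_a\|$. By (3), the error has Euclidean norm at most $CR^{p-1}\sqrt d$, so the first bound corrects it at cost $d^{o(1)}$. Finally, $\sum_a\|T_a\|\le d^{(p-1)/2}\|T\|_F$. ∎

### A.4 Proof of Proposition 2.1

The extrapolation in Step 2 is an idea of Chatterjee (2009). Sign symmetries were also used to prove chaos by Eldan (2020).

The pair $(w,\tilde w)$ can be drawn from $\mu_Z\otimes\mu_{\tilde Z}$, where $Z,\tilde Z$ are standard Gaussian matrices with entrywise correlation $s$. Since $k\ge2$, we have $d^{-k/2}\le\bar\varepsilon\le d^{-1/2}$ for large $d$. Define
$$K_j=\frac1n\sum_i\xi_i^2\,\psi^{(j)}(w^Tz_i)\,\psi^{(j)}(\tilde w^T\tilde z_i).$$
The Hermite expansion of $\psi^{(j)}$ has no terms below degree $(k+1-j)_+$. For fixed $w,\tilde w$, the mean of $K_j$ is therefore at most $C_j|q|^{(k+1-j)_+}$ in absolute value. Bernstein's inequality on an $n^{-2}$-net controls the deviation uniformly in $w,\tilde w$. For our random pair this gives
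$$\|K_j\|_r\le C_j\big\||q|^{(k+1-j)_+}\big\|_r+C_{j,r}\,\bar\varepsilon.\tag{5}$$

**Step 1: a cavity inequality.** For $a\in[d]^r$, let $m_a(w)=\prod_{j=1}^r\sqrt d\,w_{a_j}$. Let $I$ be the set of values that occur exactly once in $a$, and put $\ell=|I|$. We claim that
$$0\le\mathbb E[m_a(w)m_a(\tilde w)]\le(Cr)^{Cr}s^\ell\max_\pi\prod_{D\in\pi}d^{1-|D|}\|K_{|D|}\|_r.\tag{6}$$
Here $\pi$ ranges over partitions of $I$, and $C$ depends only on $\tau$.

Condition on $\xi$ and put $\Psi(Z)=\int m_a\,d\mu_Z$. This function is odd in each column of $Z$ indexed by $I$. Every term of its Hermite expansion therefore has positive degree in each of these columns. Let $\nabla_I$ take one gradient in each such column. Comparing Hermite expansions gives
$$0\le\mathbb E[\Psi(Z)\Psi(\tilde Z)]\le s^\ell\,\mathbb E\langle\nabla_I\Psi(Z),\nabla_I\Psi(\tilde Z)\rangle.\tag{7}$$
Indeed, each nonnegative term of the middle expression is multiplied on the right by the product of its degrees in those columns.

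The entry of $\nabla_I\Psi$ with row indices $(i_u)_{u\in I}$ is a sum, over partitions $\pi$ of $I$, of joint Gibbs cumulants of $m_a$ and one factor for each block $D\in\pi$. That factor is
$$\tau\varepsilon\,\xi_i\,\psi^{(|D|)}(w^Tz_i)\prod_{u\in D}w_u$$
if $i_u=i$ for all $u\in D$, and is zero if these indices are not all equal.

Expand the cumulants into moments, using independent replicas from $\mu_Z$. The absolute coefficients sum to at most $(Cr)^{Cr}$. The form $\mathbb E\langle U(Z),V(\tilde Z)\rangle$ is positive semidefinite, so by the triangle inequality it suffices to pair each term with itself. Summing over the row indices then gives an expectation bounded by
$$\mathbb E\Big[Y\prod_{D\in\pi}\tau^2d^{1-|D|}\,|K^D|\Big].$$
Each $K^D$ is $K_{|D|}$ evaluated on one replica from each system. The variable $Y$ is a product of at most $4r$ absolute replica coordinates, each multiplied by $\sqrt d$.

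A simultaneous rotation of all inputs and replicas preserves their joint law and every $K^D$. We may therefore replace $Y$ by its average over rotations, which is at most $(Cr)^{2r}$ by Hölder's inequality. A second application of Hölder's inequality proves (6).

**Step 2: sharp chaos.** Let $r$ be even, and expand
$$\mathbb Eq^r=d^{-r}\sum_a\mathbb E[m_a(w)m_a(\tilde w)].$$
At most $r^rd^{(r+\ell)/2}$ tuples have $|I|=\ell$. A block with $|D|\ge2$ contributes at most $C_rd^{-|D|/2}$ to (6). Hence
$$\mathbb Eq^r\le(Cr)^{Cr}\max_{0\le j\le r}(s\|K_1\|_r)^j(C_rd^{-1/2})^{r-j}.$$
Together with (5), this gives, for every correlation $s$,
$$\|q\|_r\le(Cr)^Cs\,\big\||q|^k\big\|_r+C_rd^{-1/2},\tag{8}$$
where $C$ does not depend on $r$ or $s$.

Write $\phi_r(s)=\mathbb Eq^r$ and $s_r=\frac12(Cr)^{-C}$. Since $|q|\le1$, inequality (8) gives $\phi_r(s_r)\le C_rd^{-r/2}$. The Hermite expansion of $\int w^{\otimes r}d\mu_Z$ shows that $\phi_r$ is a power series with nonnegative coefficients summing to at most one.

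For our fixed $s$ and large $r$, put $\vartheta_r=\log s/\log s_r\in(0,1)$. Jensen's inequality gives
$$\phi_r(s)\le\phi_r(s_r)^{\vartheta_r}\le C_rd^{-r\vartheta_r/2}.$$
Since $r\vartheta_r\to\infty$ as $r\to\infty$, the probability $\mathbb P(|q|>\delta)$ decays faster than every power of $d$, for each fixed $\delta>0$.

Now fix any even $r$. As $k\ge2$,
$$\big\||q|^k\big\|_r\le s_r\|q\|_r+\mathbb P(|q|>s_r)^{1/r}.$$
Substituting into (8) proves $\|q\|_r\le C_rd^{-1/2}$.

**Step 3: moments.** By (5) and Step 2, $d^{1-j}\|K_j\|_r\le C_{j,r}\,d^{-(j-1)/2}\bar\varepsilon$ for every $j\ge1$. Apply (6) to $a=(1,\dots,\ell)$ with $\ell\ge1$. Since $\sqrt d\,\bar\varepsilon\le1$,
$$\mathbb E[m_a(w)m_a(\tilde w)]\le C_\ell\max_\pi d^{-\ell/2}(\sqrt d\,\bar\varepsilon)^{|\pi|}\le C_\ell\,\bar\varepsilon\,d^{-(\ell-1)/2}.$$
This $m_a$ is a spherical harmonic of degree $\ell$ with $\int m_a^2\,d\mu_0\to1$. By rotation invariance, the left side equals $\mathbb EP_\ell(q)\int m_a^2\,d\mu_0$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$.

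Expand $q^p=\sum_{\ell\le p}\lambda_\ell P_\ell(q)$. Under $\mu_0\otimes\mu_0$, the $L^2$ norm of $P_\ell$ is at least $d^{-\ell/2}$, and that of $q^p$ is $O(d^{-p/2})$. Orthogonality gives $|\lambda_\ell|\le C_pd^{(\ell-p)/2}$. Therefore
$$\mathbb E\|T_p\|_F^2=\sum_{\ell=1}^p\lambda_\ell\,\mathbb EP_\ell(q)\le C_p\,\bar\varepsilon\,d^{-(p-1)/2}.$$
Omitting one sample changes none of these steps. ∎

### A.5 Proof of Theorem 2.1 for $k\ge2$

Fix $\delta>0$. Choose $b$ such that $\varphi=\varphi_b$ has $\mathcal E(\varphi)\ge\kappa_k-\delta$. Choose $\psi\in C_c^\infty$, orthogonal to $h_0,\dots,h_k$, with $\|\psi'-\varphi'\|_{\mathrm G}\le\delta$. This is possible because $C_c^\infty$ is dense in the Gaussian Sobolev space, and therefore meets every closed subspace of finite codimension densely. Put
$$F_i=\int\varphi(w^Tx_i)\,d\bar\mu,\qquad F^0_i=\int\varphi(w^Tx_i)\,d\mu_0.$$

**Step 1: correlation with the noise.** Consider the process $v\mapsto\sum_i\xi_i\psi(v^T(x_i,x_i'))$ on the unit sphere of $\mathbb R^{2d}$. Let $\omega$ be its modulus of continuity at a small distance $\eta$. Dudley's inequality gives
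$$\mathbb E\omega\le C_\psi\,\eta\sqrt{\log(1/\eta)}\,\sqrt{nd}.$$
Choose $s$ so that $2-2\sqrt s=\eta^2$. Replacing $X$ by $Z=\sqrt sX+\sqrt{1-s}X'$ then changes $H_\psi$ by at most $\omega$.

For a Gibbs measure proportional to $e^{tH}\mu_0$, the mean of $H$ is at least $t^{-1}\log\int e^{tH}d\mu_0$. Restrict this integral to a cap of radius $\eta$ around a maximizer, which has measure at least $(\eta/3)^d$. We obtain
$$\xi^TF\ge\max H_\varphi-2\max|H_{\varphi-\psi}|-3\mathbb E'\omega-\tau^{-1}\log(3/\eta)\sqrt{nd}.$$
Take $\eta$ small and then $\tau$ large. By Lemma 2.1 and Markov's inequality,
$$\xi^TF\ge(\kappa_k-5\delta)\sqrt{nd}\tag{9}$$
with probability at least $1-\delta-o(1)$.

**Step 2: $F-F^0$ is almost parallel to $\xi$.** Write $\langle\cdot\rangle$ for the average over independent replicas $w,w'$ from $\mu_Z$, and $\langle\cdot\rangle_i$ for the same average with sample $i$ omitted. With $g$ standard Gaussian, define
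$$\psi_s(t)=\mathbb E\psi(\sqrt s\,t+\sqrt{1-s}\,g),\qquad Q(w,w';x)=\varphi(w^Tx)\big[\psi_s(w^Tx)-\psi_s(w'^Tx)\big].$$
Taylor expansion in the coefficient $\tau\varepsilon\xi_i$ of sample $i$ gives
$$F_i=\mathbb E'\langle\varphi(w^Tx_i)\rangle_i+\tau\varepsilon\xi_i\,\mathbb E'\langle Q(w,w';x_i)\rangle_i+e_i.\tag{10}$$
Because $\psi$ is bounded, $|e_i|\le C\varepsilon^2\xi_i^2e^{C|\xi_i|}\mathbb E'\langle|\varphi(w^Tx_i)|\rangle_i$. The measure with sample $i$ omitted is independent of $(x_i,\xi_i)$, so $\|e_i\|_2\le C\varepsilon^2$.

The first term of (10) differs from $F_i^0$ by a variable with second moment $\sum_{p>k}c_p^2\,\mathbb E\|T_p\|_F^2$, where $T_p$ omits sample $i$. For $p\le2k$, use the second bound of Proposition 2.1. For $p>2k$, use $\mathbb E\|T_p\|_F^2\le\mathbb E|q|^{2k+1}$ and the first bound. Since $\alpha<k+1$, the sum is at most
$$C\bar\varepsilon d^{-k/2}+Cd^{-k-1/2}\le\varepsilon^2d^{-c}.$$

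For the second term, let $\bar Q(w,w')=\mathbb E_xQ(w,w';x)$, which is bounded. The gradient of $Q$ in $x$ is a combination of $w$ and $w'$ with coefficients bounded in $L^2$. By the Gaussian covariance identity, the covariance in $x$ of $Q(w,w';x)$ and $Q(\tilde w,\tilde w';x)$ is at most $C$ times the sum of the four absolute cross overlaps. Proposition 2.1 thus gives
$$\big\|\mathbb E'\langle Q(w,w';x_i)\rangle_i-\mathbb E'\langle\bar Q\rangle_i\big\|_2^2\le Cd^{-1/2}.$$
Restoring sample $i$ changes $\mathbb E'\langle\bar Q\rangle_i$ by at most $C\varepsilon|\xi_i|$. Put $a=\tau\mathbb E'\langle\bar Q\rangle$, a bounded random scalar that does not depend on $i$. Summing over $i$, we obtain
$$\mathbb E\|F-F^0-a\varepsilon\xi\|^2\le d^{1-c}.\tag{11}$$

**Step 3: assembling the network.** Repeat the construction with $-\xi$, obtaining $\bar\mu^-$, $T_p^-$ and $F^-$. In $\hat F=(F-F^-)/2$, the term $F^0$ cancels. By (9) and (11), with probability at least $1-2\delta-o(1)$,
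$$\|\hat F-\hat a\varepsilon\xi\|\le d^{1/2-c}\quad\text{for some }\hat a\ge\kappa_k-6\delta.$$

The vector $\frac12\int(Xw+b\mathbf 1)_+\,d(\bar\mu-\bar\mu^-)$ has seminorm at most one. It differs from $\hat F$ by a fixed linear combination of the vectors $(\langle T_p-T_p^-,x_i^{\otimes p}\rangle)_i$, $1\le p\le k$. For these $p$,
$$d^{p-1}\mathbb E\|T_p\|_F^2\le C\sqrt{d^k/n}\,\log n\le d^{-c},$$
and likewise for $T_p^-$. The second bound of Lemma 2.2 gives $\|\hat F\|_X\le1+o(1)$. The first bound then gives $\|\hat a\varepsilon\xi\|_X\le1+o(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 2.1 for $k=1$

We adapt the incremental constructions of Subag (2021), El Alaoui et al. (2021) and Montanari & Zhou (2024) to many orthogonal neurons.

Fix $J\ge2$. Let $g_1,\dots,g_J$ be independent standard Gaussians, and let $\bar g=J^{-1/2}\sum_tg_t$. For $1\le t<J$, write
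$$\mathbb P(\bar g>0\mid g_1,\dots,g_t)-\mathbb P(\bar g>0\mid g_1,\dots,g_{t-1})=\omega_t\psi_t(g_1,\dots,g_t),$$
with $\omega_t>0$ and $\mathbb E\psi_t^2=1$. The functions $\psi_t$ are bounded, Lipschitz, centered and orthonormal. The arcsine formula gives
$$2\pi\omega_t^2=\arcsin\tfrac tJ-\arcsin\tfrac{t-1}J.$$
With $\bar\psi=J^{-1/2}\sum_{t<J}\psi_t$, we have, as $u\to0$,
$$\mathbb E(\bar g+u\bar\psi)_+=(2\pi)^{-1/2}+a_Ju+O(u^2),\qquad a_J=J^{-1/2}\sum_{t<J}\omega_t.\tag{12}$$
By (2), $a_J\to\kappa_1$ as $J\to\infty$.

*Construction.* Condition on $\xi$ and put $D=\operatorname{diag}(\xi)/\|\xi\|$. W.h.p. $\|D\|\le\log n/\sqrt n$. Let $m=\lceil\sqrt n\rceil\le d^{1-c}$, and start from a fixed $V_1\in\mathbb R^{d\times m}$ with orthonormal columns. Write $Z_t=XV_t$. Let $P_t$ and $Q_t$ project orthogonally to the columns of $U_1,\dots,U_t$ and of $V_1,\dots,V_t$, respectively. For $t<J$:

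1. Put $Y_t=D\,\psi_t(Z_1,\dots,Z_t)$, applying $\psi_t$ entrywise.
2. Let $U_t$ be a polar factor of $P_{t-1}Y_t$ with columns in the range of $P_{t-1}$.
3. Let $V_{t+1}S_t$ be the polar decomposition of $Q_tX^TU_t$.

*Analysis.* Each matrix multiplied by $X$ or $X^T$ is determined by the earlier products. Moreover, $U_t^TXV_{t+1}=S_t$, and $U_j^TXV_{t+1}=0$ for $j<t$. Gaussian conditioning, as in Bayati & Montanari (2011), therefore gives
$$Z_1=G_1,\qquad Z_{t+1}=U_tS_t+P_tG_{t+1}.$$
Here the $G_t$ are independent standard Gaussian $n\times m$ matrices, and $S_t^2$ is Wishart with $d-tm$ degrees of freedom. Both $\|S_t-\sqrt dI\|_F$ and $\|(I-P_t)G_{t+1}\|_F$ are $O(m)$, so
$$\|Z_{t+1}-G_{t+1}-\sqrt d\,U_t\|_F=O(m).\tag{13}$$

Write $\approx$ for Frobenius distance $O(d^{-c}\sqrt m)$. By (13) and the Lipschitz property, $Y_t\approx Y_t^0:=D\psi_t(G_1,\dots,G_t)$. The matrix $Y^0=[Y^0_1,\dots,Y^0_{J-1}]$ satisfies
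$$\mathbb E\|Y^{0T}Y^0-I\|_F^2\le Cm^2\|D\|^2.$$
Hence $Y^0\approx[O_1,\dots,O_{J-1}]$ for some matrix with orthonormal columns.

If $U_j\approx O_j$ for all $j<t$, then $P_{t-1}Y_t\approx O_t$. A polar factor is a nearest matrix with orthonormal columns, so $U_t\approx O_t$. By induction, $U_t\approx Y_t^0$ for all $t$.

The matrix $W=J^{-1/2}\sum_tV_t$ has unit columns, so $F=m^{-1}(XW)_+\mathbf 1$ has $\|F\|_X\le1$. By (13), $F$ is within $O(d^{1/2-c})$ of a vector whose $i$-th entry is an average of $m$ independent copies of $(\bar g+\sqrt dD_{ii}\bar\psi)_+$. The total variance of that vector is $O(n/m)\le d^{1-c}$. By (12),
$$\big\|F-(2\pi)^{-1/2}\mathbf 1-a_J\sqrt d\,\xi/\|\xi\|\big\|=O(d^{1/2-c}).$$
Lemma 2.2 now gives $\|\xi\|_X\le(1+o(1))\sqrt{n/d}/a_J$. Let $J\to\infty$. ∎

### A.7 Proof of Proposition 3.1

The proof builds on the layer peeling of Golowich et al. (2018) and on sampling of features as in Bach (2017).

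Call a network *normalized* if $\|W_1\|_F=1$ and $\|W_l\|_F\le1$ for $l\ge2$. Write its nonconstant first-layer neurons as $s_j(w_j^Tx+b_j)_+$, with $\|w_j\|=1$ and $\sum_js_j^2=1$. We may assume $|b_j|\le n$: on the data and at the origin, clipping $b_j$ changes the neuron by a constant, which the next layer absorbs.

**Step 1: covering the first layers by $e^{o(n)}$ classes.** Let $\mathcal P$ be the space of centered polynomials of degree at most $k$, with the Gaussian inner product. Its dimension is $N\le Cd^k$. Decompose
$$(w^Tx+b)_+-(b)_+=\varphi_b(w^Tx)+\pi_{w,b}(x)+c_b,$$
where $\pi_{w,b}\in\mathcal P$, $\|\pi_{w,b}\|_{\mathrm G}\le1$ and $|c_b|\le1$. Associate to the network the operator
$$\Sigma=\sum_js_j^2\,\pi_{w_j,b_j}\otimes\pi_{w_j,b_j}.$$

Let $M=\lceil\sqrt{nd^{k-2}}\rceil$ and $\lambda=C\log n/M$, with $C$ large. Sample $M$ neurons independently with probabilities $s_j^2$, and let $\hat\Sigma$ be the average of their operators $\pi\otimes\pi$. Apply matrix Chernoff to the summands
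$$M^{-1}(\Sigma+\lambda I)^{-1/2}(\pi\otimes\pi+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
Some sample then satisfies $\Sigma\preceq2\hat\Sigma+\lambda I$. After rounding the sampled $(w,b)$ to a fixed $n^{-2}$-net, we have $\Sigma\preceq\Omega:=2\hat\Sigma+3\lambda I$. The possible operators $\Omega$ form a deterministic family $\mathcal O$ with
$$\log|\mathcal O|\le CMd\log n\le nd^{-c}.\tag{14}$$

**Step 2: the first layer.** Fix $\Omega\in\mathcal O$, and consider the normalized networks with $\Sigma\preceq\Omega$. Let $\bar A_l$ be $A_l$ with the activation at $x=0$ subtracted from each row. Then $\|\bar A_l\|_F\le\|XW_1\|_F\le2\sqrt n$. Define
$$S_l=\sup\|\bar A_l^T\xi\|,\qquad S_l'=\sup\big|\xi^T\big(|\bar A_lv+b\mathbf 1|-|b|\mathbf 1\big)\big|.$$
The suprema run over these networks and, for $S_l'$, also over $\|v\|\le1$ and $b\in\mathbb R$.

Let $\eta\in\mathcal P$ represent the functional $P\mapsto\sum_i\xi_iP(x_i)$. The decomposition in Step 1 gives
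$$S_1\le\max_{|b|\le n,\,w}|H_{\varphi_b}(w)|+\langle\eta,\Omega\eta\rangle^{1/2}+|\xi^T\mathbf 1|.$$
By (3), the first term is $\sqrt n\,d^{o(1)}$-Lipschitz in $\xi$. By Lemma 2.1 and convex concentration, its conditional mean given $X$ is w.h.p. at most $(\kappa_k+o(1))\sqrt{nd}$.

Markov's inequality gives $\mathbb E_\xi\|\eta\|_{\mathrm G}^2\le nN\log n$ w.h.p. Using (3) again,
$$\mathbb E_\xi\langle\eta,\Omega\eta\rangle\le2\sup_{w,b}\sum_i\pi_{w,b}(x_i)^2+3\lambda nN\log n=o(nd).$$
Thus, w.h.p. over $X$ and uniformly in $\Omega$,
$$\mathbb E_\xi S_1\le(\kappa_k+o(1))\sqrt{nd}.\tag{15}$$
We condition on such an $X$.

**Step 3: the later layers.** In $S_l'$ it suffices to take $|b|\le n$, since larger biases give no new vectors. Restrict $b$ to a grid of spacing $1/n$. Contraction for each bias and sign, followed by convex concentration, gives
$$\mathbb E_\xi S'_l\le\mathbb E_\xi S_l+C\sqrt{n\log n}.$$
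The identity $(t)_+=(t+|t|)/2$, applied to each neuron, gives
$$\bar A_{l+1}^T\xi=\tfrac12W_{l+1}^T\bar A_l^T\xi+\tfrac12e_l,\qquad\|e_l\|\le\|W_{l+1}\|_F\,S_l'\le S_l'.\tag{16}$$
Hence $S_{l+1}\le(S_l+S_l')/2$, and (15) holds for every $S_l$ and $S_l'$.

If $\|W_2\cdots W_L\|\le a$, iterating (16) yields
$$\xi^T\bar A_{L-1}W_L\le2^{2-L}aS_1+\sum_{l=1}^{L-2}2^{l+1-L}S_l'.$$
The right side has mean at most
$$\kappa_k\sqrt{nd}\,\big(1-2^{2-L}(1-a)+o(1)\big).\tag{17}$$

**Step 4: localization.** Restrict further to networks with $\|f_\theta(X)\|\le\sqrt d\log n$. Since $f_\theta(X)=\bar A_{L-1}W_L+f_\theta(0)\mathbf 1$, these have $|f_\theta(0)|\le3$. The supremum of $\xi^Tf_\theta(X)$ over them therefore also has mean at most (17).

This supremum is convex and $\sqrt d\log n$-Lipschitz in $\xi$. By (14), a union bound over $\Omega\in\mathcal O$ and $a\in\{1/n,2/n,\dots,1\}$ costs only
$$C\sqrt d\,\log n\,\sqrt{nd^{-c}}=o(\sqrt{nd}).$$
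So w.h.p. (17), with $a=\|W_2\cdots W_L\|$, bounds $\xi^Tf_\theta(X)$ for every normalized network with $\|f_\theta(X)\|\le\sqrt d\log n$.

Finally, take any network with nonzero output, and put
$$\Pi'=\Pi+\frac{\|f_\theta(X)\|}{\sqrt d\log n}.$$
Then $f_\theta/\Pi'$ is computed by a network of the kind just treated, with $a=\Lambda/\Pi'$. Multiplying (17) by $\Pi'$ proves the proposition. ∎

### A.8 Proofs of Theorems 3.1 and 3.2

*Upper bounds.* Fix $t\in[0,1]$. By Theorem 2.1 and Lemma 1.1, the vector $t\nu\xi$ is the output of a network with $\sum_l\|W_l\|_F^2\le L(t^{2/L}+o(1))B^{2/L}$. After rescaling, the planted network costs $o(B^{2/L})$. Place the two side by side and add their outputs. This is a standard network, and the two costs add. Taking $t=1$ gives the upper bound in Theorem 3.1. Minimizing over $t$ gives the one in Theorem 3.2.

*Lower bounds.* For a network, put
$$t=\Pi/B,\qquad t'=\Lambda/B\le t,\qquad u=\frac{\|y-f_\theta(X)\|}{\nu\sqrt n}.$$
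By the upper bounds, it suffices to consider $t,u=O(1)$. Then $\|f_\theta(X)\|=O(\sqrt n)$. We have $\xi^Ty=\nu n+o(n)$ and $\kappa_k\sqrt{nd}\,B=\nu n$. The Cauchy–Schwarz inequality and Proposition 3.1 give
$$1-u-o(1)\ \le\ 1-\frac{\xi^T(y-f_\theta(X))}{\nu n}\ \le\ t-2^{2-L}(t-t')+o(1).\tag{18}$$
An interpolant has $u=0$, so $t\ge1-o(1)$. Lemma 1.1 then gives the value in Theorem 3.1.

The objective in (1) is at least $\frac{n\nu^2}2(u^2+\gamma t^{2/L})$, and (18) gives $u\ge(1-t)_+-o(1)$. This gives the value in Theorem 3.2.

*The scalar problem.* For $t>0$, we have $g(t)<g(0)$ exactly when $\gamma<t^{1-2/L}(2-t)$. The supremum of the right side is $\gamma_L$. Thus $0$ is the unique minimizer when $\gamma>\gamma_L$.

When $\gamma<\gamma_L$, a minimizer lies in $(0,1)$ and satisfies $Lt^{1-2/L}(1-t)=\gamma$. Combining this with $g(t)<g(0)$ gives $t>(L-2)/(L-1)$. The function $t^{1-2/L}(1-t)$ is strictly decreasing on that range, so the minimizer is unique.

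*Structure.* Set $t_*=1$ in the case of Theorem 3.1. In both theorems, near-optimality forces $t=t_*+o(1)$ and $u=1-t_*+o(1)$. Both inequalities in (18) are then asymptotically tight. Tightness of the first gives
$$\|y-f_\theta(X)-(1-t_*)\nu\xi\|=o(\sqrt n),$$
and tightness of the second gives $t'=t_*+o(1)$.

Suppose $t_*>0$. The AM-GM inequality in Lemma 1.1 must also be asymptotically tight, so $\|W_l\|_F=(1+o(1))(t_*B)^{1/L}$. Put $\hat W_l=W_l/\|W_l\|_F$, $\rho_L=1$, and $\rho_{l-1}=\hat W_l\rho_l/\|\hat W_l\rho_l\|$. Then
$$\prod_{l=2}^L\|\hat W_l\rho_l\|=\Lambda/\Pi=1-o(1),$$
and each factor is at most one. Hence, for $2\le l\le L$,
$$\|\hat W_l-\rho_{l-1}\rho_l^T\|_F^2=2-2\|\hat W_l\rho_l\|=o(1),$$
so the sequence is aligned. ∎
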